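# The complexity of invariance of domain, with applications to nonlinear projection equations and generalized complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard existence theorems for generalized complementarity problems use the fact that a continuous injective map has degree $\pm1$, which is the degree form of invariance of domain. We study the associated search problem in the black-box model, in a fixed dimension $n$, for $L$-Lipschitz data that are injective at a scale $\delta\le 1/2$. For every prime $p$, the problem reduces to counting modulo $p$ with a bounded number of evaluations per node. For $n\ge6$, large $L$ and $\delta\ge L^{-c}$, where $c=c(n)>0$, every deterministic reduction to path following, to the pigeonhole principle or to local search needs at least $L^{c}$ finite-accuracy evaluations per node. This holds even for strictly feasible monotone problems defined by a homeomorphism. In this model and these dimensions, invariance of domain lies strictly between the Brouwer and Borsuk–Ulam theorems.

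*Keywords:* Nonlinear projection equations; Generalized complementarity problems; Exceptional families; Invariance of domain; Total search problems

## 1. Introduction

This paper concerns the nonlinear projection equation (NPE)
$$h(x)=\Pi_K(g(x)-f(x)),\tag{1}$$
where $K\subset R^n$ is nonempty, closed and convex, $\Pi_K$ is the Euclidean projection, and $f,g,h$ are continuous. The choice $h=g$, $K=R^n_+$ gives the generalized complementarity problem (GCP)
$$g(x)\ge0,\qquad f(x)\ge0,\qquad f(x)^{\rm T}g(x)=0.\tag{2}$$
Put $\phi=h-\Pi_K(g-f)$, $u=(g+h)/2$ and
$$H(x,t)=t\,(u(x)-u(0))+(1-t)\,\phi(x).\tag{3}$$

Zhao and Sun [21] proved two alternative theorems for (1). We take their reference point to be the origin. Alternative (A) assumes that $u$ is injective. It states that either (1) is solvable or $H$ has zeros with $0<t<1$ and $\|x\|$ arbitrarily large, which form an exceptional family. Alternative (B) has $x$ in place of $u(x)-u(0)$ and needs no injectivity. From (A) they deduced that a strictly feasible GCP is solvable if $g$ is injective and proper and $f$ is a quasi-$P_*$-map with respect to $g$. This extends Karamardian's theorem [14] on the orthant; see Pang and Yao [19] for earlier degree arguments on GCP. They left open how (B) could be used for a general NPE.

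The two alternatives have different sources. Alternative (B) is a form of Brouwer's fixed point theorem. Simplicial methods [4] realize it by following a path, each step of which uses a few values of the data. Alternative (A) rests on invariance of domain. One would like to know whether (A), or at least its consequences for GCP, can be reduced to (B) by some reformulation. The substitution $y=g(x)$ does this formally, but computing $g^{-1}(0)$ is itself a GCP. The classical derivation of invariance of domain from the fixed point theorem [16] also uses the inverse map. Reverse mathematics does not distinguish the two theorems [15].

The theory of total search problems [13,20] makes the question precise. It sorts existence theorems by the combinatorial principle to which they reduce: path following (the classes PPAD and PPADS), the pigeonhole principle (PPP), local search (PLS), or counting modulo a prime $p$ (PPA$_p$, with PPA$_2$ = PPA). Brouwer's theorem is complete for PPAD [20], and the Borsuk–Ulam theorem for PPA [1]. Topological problems complete for PPA$_p$ appear in [5]. The black-box relations among these classes are studied in [2,7,8,12]. In particular, $\bigcap_p{\rm PPA}_p$ is not contained in PPAD relative to an oracle [8]. We know of no published work that places invariance of domain in this classification.

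We do so in the black-box model, for fixed $n$ and $L$-Lipschitz data satisfying the quantitative injectivity condition (4) below. The cost of a reduction is the number of evaluations made at a single node of the combinatorial instance.

- For every $n$, $K$ and prime $p$, alternative (A) reduces to counting modulo $p$ at a cost independent of $L$ (Theorem 2.1).
- For $n\ge6$, every deterministic path-following, pigeonhole or local-search reduction has cost at least $L^c$, however large its combinatorial instance may be (Theorem 4.1). The injectivity scale may be any $\delta\in[L^{-c},1/2]$, and the evaluations may have any prescribed positive accuracy. The bound holds for GCPs in which $f$ is constant, $g$ is a homeomorphism, and all hypotheses of the existence theorems in [21] are satisfied.

Cost $L^{O(1)}$ is trivially sufficient, so the lower bound has the right form. It shows that the use of (A) in [21] cannot be replaced by (B) applied to an auxiliary problem built from few evaluations. The two theorems also show that a classical theorem of topology separates $\bigcap_p{\rm PPA}_p$ from both PPP and PLS in the black-box model.

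Several tools are adapted from earlier work. We use consistent local distributions, as in lower bounds for the Sherali–Adams system [7], and formal cardinalities, as in [9]. The way weights are used against pigeonhole reductions comes from [6], and the embedding of paths in a cube from [11,20]. The main new construction is a labelling which, to an observer with few queries, lowers the dimension of a complex without identifying distant points.

Section 2 defines the model and proves the upper bound. Section 3 constructs the labelling, and Section 4 applies it to GCP. Section 5 lists what remains open.

## 2. An alternative theorem modulo $p$ for NPE

We write $\|\cdot\|$ for the Euclidean norm and $D=[-1,1]^n$. Implied constants depend only on $n$, and in this section also on $K$ and $p$. The barycentric subdivision is denoted by sd and the coboundary by $\partial^*$. The *carrier* of a point in a complex is the smallest simplex containing it. By Cramer's rule, two disjoint simplices whose vertices lie in $N^{-1}Z^n$ and have norm at most $N$ are at distance at least $N^{-O(1)}$, for $N\ge2$. We shall also need three standard results.

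**Lemma 2.1** (Hurewicz; see [10, Section 4.2]). *Let $d\ge3$ and let $G$ be the $(d-1)$-skeleton of a simplex. Every integral $(d-1)$-cycle of $G$ is represented by a map $S^{d-1}\to G$. A map representing the zero cycle extends over the ball.*

**Lemma 2.2** (McShane [17]). *A $\Lambda$-Lipschitz map from a finite subset of a Euclidean space into $R^n$ has a $\sqrt n\Lambda$-Lipschitz extension to the whole space. The extension can be chosen without increasing the supremum of the modulus of any coordinate.*

**Lemma 2.3** (acyclic carriers; see [18, §13]). *Let $r>0$, and let $Y$ be a triangulation of $R^n$ subdividing a sufficiently fine cubical grid. For any finite family of singular simplices closed under faces, there is an augmentation-preserving chain map $\pi$ from the complex they span to the simplicial chains of $Y$, such that $\pi(s)$ is supported within distance $r$ of the image of $s$.*

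For the last statement, subdivide all the singular simplices a fixed large number of times, and carry each piece by the smallest grid box containing it.

From now on $L$ is a large integer, $0<\delta\le1/2$ and $\varepsilon=L^{-2}$.

**Definition 2.1.** An instance of *Problem A* consists of $L$-Lipschitz maps $f,g,h:D\to R^n$, with values of norm at most $L$ at the origin, such that
$$\|x-x'\|\le\delta+L\|u(x)-u(x')\|\qquad(x,x'\in D).\tag{4}$$
An *answer* is a pair $(x,t)\in D\times[0,1]$ such that $\|H(x,t)\|\le\varepsilon$, and $t=0$ or $x\in\partial D$.

An answer is an approximate solution of (1) or an approximate member of an exceptional family. By compactness, every continuous injective $u$ satisfies (4) for some $L$. Maps that identify only nearby points go back to Borsuk [3].

Problem A contains invariance of domain. Take $K=\{0\}$, $g=u+y$ and $h=u-y$, where $\|y-u(0)\|\le1/(4L)$. By (4) no answer has $t>0$, so the task is to find an approximate preimage of $y$.

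A reduction first chooses an accuracy $\omega>0$. The instance is then presented by fixed maps within $\omega$ of $f,g,h$, and an *evaluation* returns their values at one point of $D$. The reduction must work for every such presentation. A *procedure of cost $q$* is a deterministic adaptive algorithm making at most $q$ evaluations, with no limit on its other computations.

**Definition 2.2.** A *reduction of cost $q$* consists of a finite set $\Omega$ of nodes, independent of the instance, and of procedures of cost $q$ of one of the following kinds.

(a) *Path following.* Each node computes a successor and a predecessor, either of which may be absent. There is an arc $a\to b$ if the two nodes name each other in these roles. A fixed node $o$ has no predecessor. A sink is a node without an outgoing arc that has an incoming arc or equals $o$. The output procedure of each sink returns an answer.

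(b) *Pigeonhole.* Each node computes a hole in a fixed set of fewer than $|\Omega|$ holes. The output procedure of any two nodes with the same hole returns an answer.

(c) *Local search.* Each node computes a real value and a successor. The output procedure of a node returns an answer if the value of its successor is not smaller than its own.

(d) *Modulo $p$.* The nodes form a bipartite multigraph, and each node computes its incident edges. A fixed node $o$ has degree $p-1$. The output procedure of any other node of degree not divisible by $p$ returns an answer.

When $q+\log|\Omega|$ is polylogarithmic in $L$, these are the black-box reductions to PPADS (which contains PPAD), PPP, PLS and PPA$_p$ [7,8]. In (d), splitting the edges at each node into groups of $p$ gives the usual bounded-degree form.

We also need a finite version of Problem A with no assumption on the input. Take the standard triangulation of a grid in $D$ with mesh of order $L^{-3}$, whose reciprocal is a multiple of 3. A *table* assigns to each grid point $z$ a pair $(U_z,\Phi_z)$ of vectors from a fixed finite set. Let $U$ and $\Phi$ be the piecewise linear interpolants of $U_z-U_0$ and $\Phi_z$. Choose the mesh and a set of $L^{O(1)}$ vectors so that evaluating and rounding any instance gives a table with
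$$\|U-(u-u(0))\|\le\varepsilon/4,\qquad\|\Phi-\phi\|\le\varepsilon/4\quad\text{on }D.$$

**Definition 2.3.** *Problem W* asks, for an arbitrary table, for a *witness*. This is a set of entries, at the origin and at the vertices of at most two simplices, that exhibits one of the following:

(W1) a pair $(x,t)$, with $t=0$ or $x\in\partial D$, such that $\|tU(x)+(1-t)\Phi(x)\|\le\varepsilon/2$;

(W2) points $x,x'$ with $\|x-x'\|\ge2/3$ and $\|U(x)-U(x')\|\le\varepsilon/2$.

For a table that comes from an instance, (W1) gives an answer and (W2) contradicts (4). Thus a reduction for Problem W gives one for Problem A, with one evaluation for each entry read.

**Theorem 2.1.** *For every $n$, $K$ and prime $p$, Problems W and A have modulo-$p$ reductions of cost $O(1)$ with $L^{O(1)}$ nodes.*

**Proof.** Call a function from tables to $F_p$ *local* if it is a sum of terms, each depending on $O(1)$ entries. Call it *negligible* if, moreover, each term vanishes unless its entries contain a witness. A product of boundedly many local functions is local, and it is negligible if one factor is. Write $P\equiv P'$ if $P-P'$ is negligible. We first show that $1\equiv0$.

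Let $r=\varepsilon/8$. Choose $Y$ as in Lemma 2.3 to be a translate of a standard triangulation, with simplices of diameter at most $r$ and with the origin interior to an $n$-simplex $y_0$. Orient its $n$-simplices positively. Apply the lemma, for all tables at once, to the images of the simplices of $D$ under $U$ and $\Phi$, and to the images of the standard prisms over $\partial D$ under $tU+(1-t)\Phi$.

For an oriented union $\sigma$ of simplices of equal dimension, put $[\sigma]=\pi U_\#\sigma$ with coefficients in $F_p$. The coefficient $[\sigma](y)$ of a simplex $y$ is the sum of the terms $[s](y)$, $s\subset\sigma$. Each term depends on at most $n+2$ entries and vanishes unless $y$ lies within $r$ of $U(s)$.

The chain $[D]-\pi\Phi_\#D$ has the same boundary as the image of the prisms, suitably oriented. Since $Y$ has no nonzero finite $n$-cycles, these two chains are equal. A nonzero contribution to $y_0$ from $\Phi$ or from a prism exhibits (W1). Hence
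$$[D](y_0)\equiv0.\tag{5}$$

Divide $D$ into $3^n$ equal cubes, and let $Q=[-1/3,1/3]^n$. We claim that
$$[Q](y)\,[D](y)\equiv0\quad\text{for every $n$-simplex }y.\tag{6}$$
Fix a simplex $s\subset Q$ and the entries that determine $U$ on $s$. Suppose that $y$ and $y'$ meet the $r$-neighbourhood of $U(s)$. They are joined by a sequence of $n$-simplices meeting this neighbourhood, in which consecutive members share a facet. Across a facet $\tau$, the coefficient of $[D]$ changes by $\pm[\partial D](\tau)$. A nonzero term of this quantity exhibits $x\in s$ and $x'\in\partial D$ with $\|U(x)-U(x')\|\le3r$, which is (W2). So $[D](y)-[D](y')$, multiplied by the indicator of the fixed entries, is negligible.

For a grid point $z\in Q$, let $y(z)$ be the first $n$-simplex containing $U(z)$. The function $e(z)=[D](y(z))$ is local. The preceding argument gives $e(z)\equiv e(z')$ for adjacent points of $Q$, and so $e(z)\equiv e(0)\equiv0$ by (5). It also gives $[s](y)[D](y)\equiv[s](y)e(z)$ when $z$ is a vertex of an $n$-simplex $s\subset Q$. Summing over $s$ proves (6).

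For each vertex $w$ of $Y$ and $1\le i\le n$, put
$$a_i(w)=1-\prod_{\sigma,\,y}\bigl(1-[\sigma](y)^{p-1}\bigr).$$
Here $\sigma$ runs over the faces of the $3^n$ cubes that lie in $\{x_i\ge1/3\}$, and $y$ runs over the simplices of dimension $\dim\sigma$ containing $w$. There are $O(1)$ factors, so $a_i(w)$ is local. For a face $\sigma$ and a simplex $y\ni w$, we have
$$a_i(w)[\sigma](y)=[\sigma](y)\ \text{ if }\sigma\subset\{x_i\ge\tfrac13\},\qquad a_i(w)[\sigma](y)\equiv0\ \text{ if }\sigma\subset\{x_i\le-\tfrac13\}.\tag{7}$$
The first relation is Fermat's theorem. In the second, every nonzero term of the expanded product exhibits (W2).

Regard $a_i$ as a 0-cochain, and put $\kappa_j=\partial^*a_{j+1}\cup\dots\cup\partial^*a_n$ and $\kappa_n=1$. By (7),
$$\kappa_j(y)[\sigma](y)\equiv0\quad\text{if $\sigma$ lies in $\{x_i\ge\tfrac13\}$ or $\{x_i\le-\tfrac13\}$ for some $i>j$.}\tag{8}$$
Let $Q_j$ be the face $x_1=\dots=x_j=1/3$ of $Q=Q_0$. Then (7) and (8) give
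$$\langle\kappa_{j-1},[Q_{j-1}]\rangle=\langle a_j\cup\kappa_j,[\partial Q_{j-1}]\rangle\equiv\pm\langle\kappa_j,[Q_j]\rangle .$$
As $Q_n$ is a point, it follows that $\langle\kappa_0,[Q]\rangle\equiv\pm1$. Every cube other than $Q$ satisfies the condition in (8) with $j=0$, so $\kappa_0(y)[Q](y)\equiv\kappa_0(y)[D](y)$. By (6),
$$\pm1\equiv\sum_y\kappa_0(y)[Q](y)^p\equiv\sum_y\kappa_0(y)[Q](y)^{p-1}[D](y)\equiv0.$$

We have proved an identity $1=\sum_\alpha c_\alpha1_\alpha$, where each $\alpha$ is a partial table with $O(1)$ entries containing a witness, and $1_\alpha$ indicates agreement with $\alpha$. The passage to a graph is standard (see [7]). Fix one symbol. The indicators $1_\beta$ of the partial tables avoiding this symbol form a basis of the functions on tables. Write $1_\alpha=\sum_\beta a_{\alpha\beta}1_\beta$, where the domain of each $\beta$ that occurs lies in that of $\alpha$. Then $\sum_\alpha c_\alpha a_{\alpha\beta}$ equals 1 for $\beta=\emptyset$ and 0 otherwise.

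If $\beta$ agrees with the input, join it to $\alpha$ by $c_\alpha a_{\alpha\beta}\bmod p$ edges. Join $o$ to the empty $\beta$ by $p-1$ edges. Modulo $p$, each $\beta$ has degree 0 and each $\alpha$ has degree $c_\alpha1_\alpha$. Every node finds its edges by reading $O(1)$ entries, and there are $L^{O(1)}$ nodes. □

## 3. Coloured networks and labellings of the cube

The function $a_i$ tests whether a count is nonzero. Over the integers this test has no bounded degree. We exploit this by constructing a flow of total value one in which no single colour can be seen to travel far.

Let $k\ge2$, and let $\Gamma$ be a nonempty finite graph with no cycle of length at most $k$. For a node $z$, let $n_z$ be $6k^2$ times the number of nodes within distance $k$ of $z$.

**Definition 3.1.** The *network* on $\Gamma$ has, at each node $z$, a list $I_z^+$ of $n_z+1$ positive slots and a list $I_z^-$ of $n_z$ negative slots. If $S$ is the total number of slots, it has $M=kS+k$ colours.

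A *record* $\alpha$ is a set of slots, each with a colour, together with a set of links between them. A link *along* an edge $zw$ joins two slots of the same colour located at $z$ or $w$. These slots either have equal signs and lie at different nodes, or have opposite signs and lie at the same node. A slot has at most one link along each edge.

The *size* $|\alpha|$ is the number of slots in $\alpha$. The *spread* of $\alpha$ is the largest distance in $\Gamma$ between two of its slots of the same colour.

The *variables* of a network are the colour of each slot and its partner along each incident edge. A *query* asks for one variable, and the colour of a slot is always asked before its partners. If the current record assigns the variable, the response is read from it. Otherwise any response that gives a record is possible. A query adds at most one slot. A computation is *completed* in $\alpha$ if $\alpha$ answers all its queries.

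**Lemma 3.1.** *There is a function $\mu\ge0$ on the records of size at most $k$, with $\mu(\emptyset)=1$, such that:*

(a) *if $|\alpha|<k$ and $\alpha'$ runs over the results of one query, then $\sum\mu(\alpha')=\mu(\alpha)$;*

(b) *if $\mu(\alpha)>0$, then $\alpha$ has spread at most $2k$;*

(c) *if $|\gamma|<k$ and the colour $y$ does not occur in $\gamma$, then $\sum_{s\notin\gamma}\mu(\gamma+(s,y))\le\mu(\gamma)/k$, where $(s,y)$ denotes the slot $s$ with colour $y$.*

**Proof.** Put $B=3k$, and write $(\xi)_j=\xi(\xi-1)\cdots(\xi-j+1)$. We introduce $M$ *roles* of three kinds.

- There are $B$ *formal* roles. The $i$th is present in every positive list, with an indeterminate multiplicity $\xi_i$. Along each edge it couples the two positive lists.
- For each node $z_0$ there are $B$ *local* roles. Each is present, with multiplicity $2k$, in both lists at every node within distance $k$ of $z_0$. Along an edge with both ends in this ball, it couples the lists of equal sign. Along an edge with one end in the ball, it couples the two lists at that end.
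- The remaining roles are present nowhere.

The multiplicities add up to $n_z$ in $I_z^-$, and to $n_z+\sum\xi_i$ in $I_z^+$.

A role *fits* a colour $y$ of $\alpha$ if all slots of colour $y$ lie in lists where the role is present, and all links of colour $y$ join lists that it couples along the relevant edge. Let $j_I$ be the number of slots of colour $y$ in the list $I$. Let $m_{e,I,I'}$ be the number of links of colour $y$ along $e$ between $I$ and $I'$. Put
$$P_y(\xi)=\prod_I(\xi)_{j_I}\Big/\prod_{e,\{I,I'\}}(\xi)_{m_{e,I,I'}} .$$
Clearly $P_y(2k)>0$.

Suppose that a formal role fits $y$. The nodes and edges carrying $y$ form a forest, since there are at most $k$ such nodes. Root each tree, and cancel the factor of each edge against the factor of its child. This shows that $P_y$ is a monic polynomial of degree at most $\sum_Ij_I$ with all roots in $\{0,\dots,k-1\}$. The multiplicity of the root 0 is the number of trees. Thus $P_y(0)=0$, and $P_y'(0)\ne0$ only if there is a single tree. In that case
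$$|P_y'(0)|\le P_y(2k),\quad\text{and at least $B$ local roles fit }y,\tag{9}$$
namely those centred at a node of the tree.

Define a linear functional $E$ on polynomials of degree at most $B$ in $\xi_1,\dots,\xi_B$. It vanishes on monomials divisible by a square, and equals $1/(B)_j$ on a product of $j$ distinct variables. Checking monomials gives
$$E\Bigl[\Bigl(\sum\xi_i-1\Bigr)P\Bigr]=0\qquad(\deg P<B).\tag{10}$$
For a bijection $R$ from colours to roles, let $c_y$ be the multiplicity of $R(y)$. Put
$$w_R(\alpha)=\prod_{y\text{ in }\alpha}P_y(c_y)\Big/\prod_I(|I|)_{|\alpha\cap I|}$$
if $R(y)$ fits $y$ for every colour $y$ of $\alpha$, and put $w_R(\alpha)=0$ otherwise. Let $\mu(\alpha)$ be the average of $E[w_R(\alpha)]$ over all $R$.

To prove (a), fix $R$. If some role fails to fit in $\alpha$, it fails in every extension, so assume that all roles fit. Giving the colour $y$ to a new slot of $I$ multiplies $w_R$ by $(c_y-j_I)/(|I|-|\alpha\cap I|)$ if $R(y)$ is present in $I$, and by zero otherwise. These factors add up to 1 for a negative list. For a positive list they add up to 1 plus a constant multiple of $\sum\xi_i-1$, and (10) applies.

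Next consider a partner query along $e$ for a slot of colour $y$ in $I$. Only the list $I'$ coupled to $I$ by $R(y)$ contributes. Write $j=j_{I'}$ and $m=m_{e,I,I'}$. The record has $j-m$ available slots in $I'$, each giving the factor $1/(c_y-m)$. The new slots of $I'$ together give $(c_y-j)/(c_y-m)$. The sum is again 1, which proves (a).

To prove nonnegativity, group the assignments $R$ by the set $T$ of colours of $\alpha$ that receive formal roles. There are $(B)_{|T|}$ ways to assign these roles, and $P_y(0)=0$ for $y\in T$. Hence $\mu(\alpha)$ is a positive multiple of
$$\sum_TV(T)\prod_{y\in T}P_y'(0).\tag{11}$$
Here $T$ runs over the sets of colours fitted by formal roles. The number $V(T)\ge0$ is the sum of $\prod_{y\notin T}P_y(2k)$ over all injective assignments of fitting local roles to the other colours of $\alpha$.

If the term of $T$ is nonzero, then by (9) each such assignment extends to $T$ in at least $(B-k)^{|T|}$ ways. That term therefore has modulus at most $(2k)^{-|T|}V(\emptyset)$. Since $(1+1/(2k))^k-1<1$, the sum (11) is nonnegative, and it vanishes if $V(\emptyset)=0$. This also proves (b).

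Finally, $\mu$ is invariant under permutations of the colours. By (a), each term in (c) is at most $\mu(\gamma)/(M-k)=\mu(\gamma)/(kS)$. □

We shall use *systems* of several networks with disjoint colour sets. A record of a system consists of one record for each network, and its weight is the product of their weights. Properties (a)–(c) persist.

By (a), the outcomes of any adaptive sequence of queries started from $\gamma$ have total weight $\mu(\gamma)$, provided that all sizes stay below $k$. In particular, $\mu(\alpha)\ge\mu(\beta)$ if $\alpha\subset\beta$ and $|\beta|<k$. Two records *clash* if they give different values to some variable, or if their union has spread greater than $4k$. In the first case we put $\mu(\alpha\cup\beta)=0$.

**Lemma 3.2.** *Let $4m^3\le k$. If the members of a finite indexed family of records clash pairwise, and each assigns at most $m$ variables, then their total weight is at most 1.*

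**Proof.** Given a record $\gamma$, call a member $\beta$ *live* if $\mu(\beta\cup\gamma)>0$. We prove the following by induction on $j=0,\dots,m$, for all such families. If $|\gamma|\le(m-j)m(m+1)$ and each live member has at most $j$ variables outside $\gamma$, then
$$\sum_\beta\mu(\beta\cup\gamma)\le\mu(\gamma).\tag{12}$$
The lemma is the case $j=m$, $\gamma=\emptyset$. All records below have size less than $k$.

Call a colour *new* if it does not occur in $\gamma$. If two live members share no new colour, their union cannot have spread greater than $4k$, by Lemma 3.1(b). They must therefore disagree on a variable, which is not assigned by $\gamma$. In particular, a live member contained in $\gamma$ is the only live member, and then (12) holds. This covers $j=0$, and we may assume that every live member has a variable outside $\gamma$.

Choose a maximal collection of live members whose sets of new colours are pairwise disjoint. There are two cases.

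*Case 1: The collection has a member without new colours, or it has more than $m$ members.* Select that member alone, or else any $m+1$ members. Starting from $\gamma$, query all variables of the selected members. Each live $\beta$ is either selected or shares no new colour with some selected member. So at least one of its variables outside $\gamma$ is queried. Summing over the outcomes $\gamma'$ and using the induction hypothesis, we get
$$\sum_\beta\mu(\beta\cup\gamma)=\sum_{\gamma'}\sum_\beta\mu(\beta\cup\gamma')\le\sum_{\gamma'}\mu(\gamma')=\mu(\gamma).$$

*Case 2: Neither holds.* The collection has at most $m^2$ new colours, and every live member contains one of them. Assign to each live member one of its pairs $(s,y)$ with such a colour. By induction, the members assigned to $(s,y)$ contribute at most $\mu(\gamma+(s,y))$ to (12). By Lemma 3.1(c), the total is at most $m^2\mu(\gamma)/k\le\mu(\gamma)$. □

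The next lemma uses a network to lower the dimension of a complex by one.

**Lemma 3.3.** *Let $3\le d\le n$, and let $X$ be a $d$-dimensional simplicial complex with $k^{O(1)}$ simplices. There are an integer $J=O(\log k)$, a network with $k^{O(1)}$ slots and colours, and subgraphs $\Gamma_\sigma$ $(\sigma\in X)$ of its graph, with the following properties. Each vertex $v$ of ${\rm sd}^JX$ has a label $\lambda(v)$ computed by $O(1)$ queries, and:*

(a) *if $\sigma$ and $\sigma'$ are disjoint, then $\Gamma_\sigma$ and $\Gamma_{\sigma'}$ are at distance at least $10k$;*

(b) *$\lambda(v)$ is a vertex of the carrier $\sigma$ of $v$ in $X$, or the colour of a slot in $\Gamma_\sigma$ found by the computation;*

(c) *in any record in which their computations are completed, the vertices of a simplex of ${\rm sd}^JX$ have at most $d$ different labels.*

**Proof.** The graph $\Gamma$ has a node for each simplex of dimension $d-1$ or $d$. Each $d$-simplex $\rho$ is joined to each of its facets by a separate path of length $10k$. Let $\Gamma_\rho$ be the union of these $d+1$ paths. Let $\Gamma_\tau=\{\tau\}$ for a $(d-1)$-simplex $\tau$, and let $\Gamma_\sigma$ be empty in lower dimensions. Then $\Gamma$ has no cycle of length at most $k$, and (a) holds.

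Order the vertices of $X$ and the colours. Let $G$ be the $(d-1)$-skeleton of the simplex spanned by all of them. For an oriented $(d-1)$-simplex $\tau$ of $X$ and a colour $y$, the chain $z(\tau,y)=\tau-y*\partial\tau$ is a cycle of $G$. If $[\rho:\tau]$ denotes the incidence number, then
$$\sum_\tau[\rho:\tau]\,z(\tau,y)=\partial\rho\qquad\text{for every colour }y.\tag{13}$$

*Step 1: points and segments.* Give each simplex of $X$ the standard metric. For the slots $s$ at a node $\tau$, choose distinct *boundary points* $p^\partial(s)$ in the interior of $\tau$. Then, in each $d$-simplex $\rho$, choose an *inner point* $p(s)$ in the interior of $\rho$ for every slot $s$ of $\Gamma_\rho$. Choose these one at a time, outside the affine hull of any three or fewer earlier points of $\rho$. There are $k^{O(1)}$ such hulls, and they are proper since $d\ge3$. So all barycentric coordinates can have a common denominator $k^{O(1)}$.

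A *segment* of $\rho$ joins two inner points, or joins $p^\partial(s)$ to $p(s)$. Two segments without a common end are disjoint. Indeed, the last chosen of their four ends is outside the affine hull of the other three, and those three are not collinear. Such segments are therefore at distance at least $k^{-O(1)}$.

Take $X'={\rm sd}^{J_1}X$, with $J_1=O(\log k)$, so fine that no simplex of $X'$ contains two of the points or meets two disjoint segments. Call the simplices of $X'$ *small*. A small simplex of the same dimension as its carrier inherits its orientation.

Let $\psi_0:X'\to X$ be the simplicial map sending each vertex to the last vertex of its carrier. Exactly one small $d$-simplex $\rho^*\subset\rho$ is mapped onto $\rho$, and it is mapped with positive orientation. It is obtained by starting at the first vertex of $\rho$ and passing, in each successive initial face, to the unique small simplex having the previous one as a facet.

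For each boundary point, fix a small $(d-1)$-simplex $\tau_s\subset\tau$ containing it. For each point $p$ of $\rho$, fix a small $d$-simplex $c(p)\subset\rho$ containing it, having $\tau_s$ as a facet if $p=p^\partial(s)$. For each segment $pp'$, fix a sequence of distinct small $d$-simplices of $\rho$ from $c(p)$ to $c(p')$. Choose them so that all meet the segment and consecutive ones share a facet.

For a cycle $\zeta$ of $G$, a *wire from $p$ to $p'$ carrying $\zeta$* is the $(d-1)$-cochain with values $\pm\zeta$ on these shared facets and zero elsewhere. Its signs are such that its coboundary is $-\zeta$ on $c(p)$, $\zeta$ on $c(p')$, and zero elsewhere.

*Step 2: a cochain.* Write $y(s)$ for the colour of $s$. For a slot $s$ on the path from $\tau$ to $\rho$, put $\zeta_\tau(s)=[\rho:\tau]\,{\rm sgn}(s)\,z(\tau,y(s))$. Let $b$ be the sum of the following cochains.

1. For each slot $s$ at a node $\tau$, the cochain with value ${\rm sgn}(s)z(\tau,y(s))$ on $\tau_s$ and zero elsewhere.
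2. In each $\rho$, for each slot $s$ at a facet $\tau$, the wire from $p^\partial(s)$ to $p(s)$ carrying $\zeta_\tau(s)$.
3. For each link along an edge $e$ of the path from $\tau$ to $\rho$, a wire between the inner points of its two slots. At each of these slots $s$, its coboundary is $\zeta_\tau(s)$ if $s$ lies at the end of $e$ nearer to $\rho$, and $-\zeta_\tau(s)$ otherwise. The two values are opposite, by the definition of a link.
4. For a fixed pairing of the negative slots at $\rho$ with all but one of the positive slots, the wires from each positive slot to its mate carrying $\partial\rho$. We also carry $\partial\rho$ from the remaining slot to $\rho^*$ along a fixed sequence of distinct adjacent small simplices of $\rho$.

At a boundary point, the coboundaries of 1 and 2 cancel. At the inner point of a facet slot, 2 cancels 3. At an intermediate slot, its two links cancel each other. At a slot $s$ of the node $\rho$, the links contribute ${\rm sgn}(s)\partial\rho$ by (13), and 4 cancels this. Hence, for every small $d$-simplex $\rho'\subset\rho$,
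$$\partial^*b(\rho')=\psi_{0\#}(\partial\rho'),\tag{14}$$
both sides being $\partial\rho$ for $\rho'=\rho^*$ and zero otherwise.

This calculation is local. Any two segments meeting $\rho'$ share an end. So there are at most two slots such that every segment meeting $\rho'$ has an end belonging to one of them. Add the slot whose point lies in $\rho'$, if there is one. Query the colours of these slots and their partners along the edges of $\Gamma_\rho$.

These $O(1)$ queries reveal every wire through $\rho'$. They determine $b$ on the facets of $\rho'$, and (14) holds in any record answering them. Each value of $b$ is a sum of $O(1)$ cycles $\pm z(\tau,y)$ and $\pm\partial\rho$. On a small $(d-1)$-simplex inside a $(d-1)$-simplex of $X$, only 1 contributes, and one query suffices.

*Step 3: a map into $G$.* Put $\psi=\psi_0$ on the $(d-2)$-skeleton of $X'$. Let $\tau'$ be a small $(d-1)$-simplex with carrier $\sigma$. Work in the subcomplex of $G$ spanned by the vertices of $\sigma$ and the colours occurring in $b(\tau')$. Using Lemma 2.1, define $\psi|_{\tau'}$ by modifying $\psi_0|_{\tau'}$, relative to its boundary, by a sphere representing $-b(\tau')$.

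By (14), the restriction of $\psi$ to the boundary of a small $d$-simplex $\rho'\subset\rho$ represents the zero cycle. By Lemma 2.1 it extends over $\rho'$, within the subcomplex spanned by the vertices of $\rho$ and the colours occurring on the facets of $\rho'$.

Make these choices depend only on the order type of the data, first for dimension $d-1$ and then for dimension $d$. The data are $\psi_0$ on the ordered vertices of the small simplex, the carriers of its faces, and the relevant values of $b$. Only $O(1)$ order types occur.

*Step 4: labels.* By uniform continuity of these finitely many maps, there is $J_2=O(1)$ such that every barycentric coordinate of $\psi$ varies by less than $1/d$ on each simplex of ${\rm sd}^{J_2}X'$. Put $J=J_1+J_2$. Let $\lambda(v)$ be the first vertex of $G$ at which $\psi(v)$ has its largest coordinate. This takes $O(1)$ queries, and (b) holds by construction.

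Every simplex of ${\rm sd}^JX$ has a vertex $v_0$ whose carrier in $X'$ contains the whole simplex. The queries for $v_0$ determine $\psi$ on that carrier. A largest coordinate in $G$ is at least $1/d$, so each label on the simplex has a positive coordinate in $\psi(v_0)$. There are at most $d$ such coordinates, which proves (c). □

Iterating the lemma gives a map that appears to embed a cube of any fixed dimension in $R^5$, down to a prescribed scale.

**Theorem 3.1.** *Let $n\ge3$, $0<\theta\le1$ and $k\ge2/\theta$. There are a system of $n-2$ networks, a number $\Lambda=k^{O(1)}$, and for each $x\in D$ a computation with $O(1)$ queries returning $F(x)\in R^5$, with the following property. If the computations for $x$ and $x'$ are completed in a record of spread less than $10k$, then*
$$\|F(x)-F(x')\|\le\Lambda\|x-x'\|,\qquad\|x-x'\|\le\theta+\Lambda\|F(x)-F(x')\|.\tag{15}$$

**Proof.** Let $X_n$ be a standard triangulation of $D$ with $k^{O(1)}$ simplices, each of diameter at most $\theta/2$. Label each vertex by itself. For $d=n,n-1,\dots,2$, we obtain a subdivision $X_d$ of $X_n$ by $O(\log k)$ barycentric subdivisions, and a labelling of its vertices by $k^{O(1)}$ labels. Each label is computed by $O(1)$ queries. In records of spread less than $10k$, the completed computations satisfy two conditions:

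- each simplex has at most $d+1$ labels;
- vertices with disjoint carriers in $X_n$ have different labels.

Suppose that this has been done for some $d\ge3$. Apply Lemma 3.3, with a new network, to the $d$-skeleton $G_d$ of the simplex spanned by all the labels. This gives $J$ and $\lambda$. Put $X_{d-1}={\rm sd}^JX_d$.

To label a vertex $v$ of $X_{d-1}$, first compute the labels on its carrier $\sigma$ in $X_d$. They define a simplicial map $\sigma\to G_d$, and hence a simplicial map ${\rm sd}^J\sigma\to{\rm sd}^JG_d$. Apply $\lambda$ to the image of $v$. These maps are compatible with passage to faces, so Lemma 3.3(c) gives the first condition. If $v$ and $v'$ have disjoint carriers in $X_n$, their images have disjoint carriers in $G_d$. Parts (a) and (b) of Lemma 3.3 then give the second condition.

Number the labels of $X_2$ by $1,\dots,k^{O(1)}$. Send a vertex with label $y$ to $(y,y^2,\dots,y^5)$, and extend affinely to obtain $F$. To compute $F(x)$, compute the labels on the carrier of $x$ in $X_2$.

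Each simplex of $X_2$ comes from a simplex of $X_n$ by $O(\log k)$ barycentric subdivisions. The barycentric coordinate functions of $X_2$ are therefore $k^{O(1)}$-Lipschitz on $D$. At most $2n+2$ of them are nonzero at $x$ or $x'$, and the first inequality in (15) follows.

If $\|x-x'\|>\theta$, the carriers of $x$ and $x'$ in $X_n$ are disjoint. Then $F(x)$ and $F(x')$ lie in the convex hulls of two disjoint sets of at most three points on the moment curve. Any six points of this curve are affinely independent. So the two hulls are disjoint, and their distance is at least $k^{-O(1)}$. This gives the second inequality. □

## 4. Lower bounds for generalized complementarity problems

The map $F$ exists only as a collection of partial computations. The following lemma shows that each such partial view agrees with a genuine homeomorphism.

**Lemma 4.1.** *For each $n\ge2$ there is a constant $C$ with the following property. Let $0<\theta\le1$ and $\Lambda\ge\max\{2,N,1/\theta\}$. Suppose that distinct points $x_1,\dots,x_N\in D$ and distinct points $v_1,\dots,v_N\in R^n$ satisfy*
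$$\|v_i-v_j\|\le\Lambda\|x_i-x_j\|,\qquad\|x_i-x_j\|\le\theta+\Lambda\|v_i-v_j\|.$$
*Then there is a $\Lambda^C$-Lipschitz homeomorphism $g$ of $R^n$ such that $g(x_i)=v_i$ for all $i$, and*
$$\|x-x'\|\le C\theta+\Lambda^C\|g(x)-g(x')\|\qquad(x,x'\in R^n).$$

**Proof.** Call a map *tame* if its Lipschitz constant is $\Lambda^{O(1)}$. Define $b:R^n\to R^n$ by $b_l(v)=\min_j\bigl((x_j)_l+\Lambda\|v-v_j\|\bigr)$. This map is tame, and $\|b(v_i)-x_i\|\le\sqrt n\theta$. Put
$$z_i=b(v_i)+\vartheta(v_i-v_1),\qquad0\le\vartheta\le\theta/(2\sqrt n\Lambda).$$
For one pair $i\ne j$, the inequality $\|z_i-z_j\|<\gamma\|v_i-v_j\|$ holds on an interval of $\vartheta$ of length at most $2\gamma$. With $\gamma=\theta/(4\sqrt n\Lambda N^2)$, some $\vartheta$ avoids all these intervals. For this choice the maps $v_i\mapsto z_i$, $z_i\mapsto v_i$ and $x_i\mapsto z_i$ are tame. Also $\|z_i-x_i\|\le r$, where $r=(\sqrt n+1)\theta$.

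Choose an orthogonal splitting $R^n=R\times R^{n-1}$, written $x=(x^1,x^2)$, as follows. Both components of every difference of two $x_i$, two $z_i$ or two $v_i$ must have at least $\Lambda^{-O(1)}$ times its norm. A random splitting has this property with positive probability, since there are $O(N^2)$ differences. By Lemma 2.2 there are tame maps $p_1,\dots,p_4$ with
$$p_1(z_i^1)=v_i^2-z_i^2,\quad p_2(v_i^2)=v_i^1-z_i^1,\quad p_3(x_i^1)=z_i^2-x_i^2,\quad p_4(z_i^2)=z_i^1,$$
and $\|p_3\|=O(\theta)$.

Let $\Phi$ be the shear $(a,w)\mapsto(a,w+p_1(a))$ followed by the shear $(a,w)\mapsto(a+p_2(w),w)$. Both $\Phi$ and $\Phi^{-1}$ are tame, and $\Phi(z_i)=v_i$.

Put $s_i=x_i^1-z_i^1\in[-r,r]$. Choose $0<\nu<1$ so small that $z_i^2\mapsto\nu s_i$ is 1-Lipschitz, and extend it to a tame $p_5$ with $|p_5|\le r$. Let $\chi$ be the increasing homeomorphism of $R$ equal to $\nu s$ on $[-r,r]$ and of slope one elsewhere. Let $\Psi$ be the shear $(a,w)\mapsto(a,w+p_3(a))$ followed by
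$$(a,w)\mapsto\bigl(p_4(w)+\chi(a-p_4(w))-p_5(w),\ w\bigr).$$
Then $\Psi$ is a tame homeomorphism, it moves each point by $O(\theta)$, and $\Psi(x_i)=z_i$. The map $g=\Phi\circ\Psi$ has the required properties. □

Let $\mathcal G$ be the class of $L$-Lipschitz homeomorphisms $g$ of $R^n$ such that $g(0)=(2\varepsilon,0,\dots,0)$ and (4) holds with $u=g$ on all of $R^n$. For $g\in\mathcal G$, consider the GCP with $f\equiv(1,\dots,1)$.

The map $g$ is injective and proper, $f$ is monotone with respect to $g$, and the origin is strictly feasible. Thus the hypotheses of Theorems 3.1–3.3 of [21] hold. The unique solution is $g^{-1}(0)$, whose norm is at most $\delta+2/L$. Here $\phi=\min\{g,f\}$ componentwise.

For large $L$ these instances have no answer with $t>0$. Indeed, for $x\in\partial D$, (4) gives a coordinate with $|g_i(x)-g_i(0)|>3\varepsilon$. Then $\phi_i(x)$ has the same sign as $g_i(x)-g_i(0)$ and modulus greater than $\varepsilon$, so $|H_i(x,t)|>\varepsilon$.

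**Theorem 4.1.** *For each $n\ge6$ there are $c>0$ and $L_0$ such that the following holds for $L\ge L_0$ and $L^{-c}\le\delta\le1/2$. Every path-following, pigeonhole or local-search reduction for Problem A with $K=R^n_+$ has cost at least $L^c$. This remains true if the reduction is required to work only for $f\equiv(1,\dots,1)$ and $h=g\in\mathcal G$.*

**Proof.** A path-following reduction of cost $q$ gives a pigeonhole reduction of cost $5q$ with holes $\Omega\setminus\{o\}$. Send a node with an outgoing arc to its successor, an isolated node other than $o$ to itself, and every sink to one fixed hole. Each collision then involves a sink. So it is enough to consider the other two kinds.

Let such a reduction have cost $q\ge1$ and accuracy $\omega$. Put $\theta=\delta/(2C)$, with $C\ge1$ from Lemma 4.1. We simulate an evaluation at $x$ by returning $(1,\dots,1)$ for $f$, and for $g$ and $h$ the vector
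$$v(x)=\bigl(2\varepsilon+\|x\|,\ F(x)-F(0),\ 0,\dots,0\bigr)\in R\times R^5\times R^{n-6},$$
where $F$ comes from Theorem 3.1. The number of queries per evaluation is bounded independently of $k$. Choose $m=O(q)$, with $m\ge4q+2$, that bounds both the queries made and the variables assigned in $4q+1$ evaluations. Put $k=\max\{4m^3,\lceil2/\theta\rceil\}$.

We claim that there is a constant $C'$ for which the following holds when $L\ge k^{C'}$.

$(*)$ *Suppose that the evaluations at $4q+1$ or fewer points are completed in a record of spread less than $10k$. Then their results agree with a presentation of an instance with $g\in\mathcal G$, and none of these points belongs to an answer of that instance.*

Add the origin to the points, and replace $v(x)$ by $v(x)+\vartheta x$, where $0<\vartheta<1$ is very small. We can make the new values distinct and keep them within $\omega$ of the old ones. By (15), they satisfy the hypotheses of Lemma 4.1 with $2\theta$ in place of $\theta$ and with $\Lambda=k^{O(1)}$. The lemma gives $g\in\mathcal G$ if $C'$ is large enough. Present $g$ by $v$ at the given points and exactly elsewhere. At each given point $g_1(x)\ge2\varepsilon$, so $\phi_1(x)>\varepsilon$. There are no answers with $t>0$, and $(*)$ follows.

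We now assume that $L\ge k^{C'}$ and derive a contradiction.

*Case 1: Pigeonhole.* For each node, simulate its procedure from the empty record and list the outcomes of positive weight. Their total weight over all nodes is $|\Omega|$. So the outcomes leading to some one hole have total weight greater than 1. By Lemma 3.2, two of them do not clash. They belong to different nodes, because distinct outcomes of one procedure disagree on a variable. Their union is a record of spread at most $4k$.

Starting from this union, run the output procedure of the two nodes and then evaluate at the point it returns. Respond to a new colour query with an unused colour. Respond to a new partner query with an unused slot of the same sign at the other end of the edge. Each query increases the spread by at most one, so the spread stays below $10k$. By $(*)$ there is an instance on which the two nodes collide and the output is not an answer. This is a contradiction.

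*Case 2: Local search.* Among all nodes $a$ and all outcomes $\alpha$ of positive weight of their value procedures, choose a pair with the least value. Starting from $\alpha$, compute the successor $a'$ of $a$, the value of $a'$, the output of $a$, and an evaluation at the output point. Some outcome $\gamma$ has positive weight, and hence spread at most $2k$.

The part of $\gamma$ produced by the value procedure of $a'$ also has positive weight. By minimality, the value of $a'$ is not smaller than that of $a$. The output of $a$ must therefore be an answer, which contradicts $(*)$.

Thus $L<k^{C'}$. Since $k=O((q/\delta)^3)$, the theorem follows for a sufficiently small $c$. □

Combining Theorems 2.1 and 4.1 gives the position of the problem among the classical classes.

**Corollary 4.1.** *Fix $n\ge6$ and $K=R^n_+$. In the black-box model, Problem W belongs to ${\rm PPA}_p$ for every prime $p$ and is PPAD-hard. It belongs to none of PPAD, PPADS, PPP and PLS. In particular, it is strictly harder than the Brouwer problem and strictly easier than the Borsuk–Ulam problem.*

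**Proof.** A table has $L^{O(1)}$ bits, so membership and non-membership follow from the two theorems.

For hardness, let $T:D\to[1/4,3/4]^n$ be $(L-1)$-Lipschitz. Take $g(x)=h(x)=x$ and $f(x)=x-T(x)$. Then $H(x,t)=x-(1-t)T(x)$, and the answers are exactly the $\varepsilon$-fixed points of $T$. Finding these is PPAD-complete [20].

Finally, the Borsuk–Ulam problem is PPA-complete [1], so Problem W reduces to it. A reduction in the other direction would give ${\rm PPA}\subset{\rm PPA}_3$, which is false in the black-box model [8, Section 7.2]. □

The next consequence covers simplicial reformulations with any number of auxiliary variables and any mesh.

**Corollary 4.2.** *Under the assumptions of Theorem 4.1, fix a triangulation of an $N$-simplex. Suppose that each instance with $f\equiv(1,\dots,1)$ and $h=g\in\mathcal G$ defines a Sperner labelling of it, each label being computed by $q$ evaluations. Suppose also that each completely labelled simplex yields an answer after $q$ further evaluations. Then $(N+1)q$ is at least a constant multiple of $L^c$.*

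**Proof.** The oriented path proof of Sperner's lemma [20] gives a path-following reduction in which each procedure reads $O(N+1)$ labels. Apply Theorem 4.1. □

## 5. Conclusions

In the black-box model and in fixed dimensions $n\ge6$, the two alternative theorems for NPE have different strength. Alternative (B) reduces to path following. Alternative (A), under the quantitative injectivity condition (4), reduces to counting modulo any prime at bounded cost. It has no deterministic reduction of polylogarithmic cost to path following, the pigeonhole principle or local search, even for strictly feasible monotone GCPs.

The lower bound does not cover dimensions two to five, randomized reductions, or homeomorphisms whose inverse is controlled at every scale. We do not know whether it extends to these cases. It would also be useful to have a purely combinatorial principle equivalent to Problem W.
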